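\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title[A symmetry behind normality after a stopping rule]{On a symmetry behind the asymptotic normality of the sample average after probabilistic and deterministic stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a trial that may stop halfway, the standardized sample average need not be normal, even when the observations are. Berckmoes and Molenberghs bounded its total variation distance to the normal law under a probit and under a threshold stopping rule. They also showed that, when the true mean lies on the threshold, the Kolmogorov distance is $1/8$ while symmetric confidence intervals remain exact. We give a short, self-contained proof of their entire theorem, with the same constants. It rests on the fact that the standardized averages at the interim and at the final analysis can be swapped without changing their joint law. This replaces the joint density and convolution calculations of the earlier proofs.
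\end{abstract}

\maketitle

\section{Introduction}

When the data decide how long a trial runs, the usual distribution theory of the sample average has to be reconsidered. A basic test case, studied in \cite{MKA14}, has $N(\mu,1)$ outcomes and one interim analysis, at which the trial either ends with $n$ observations or goes on to $2n$. For this design, \cite{BM16} proved asymptotic normality, with explicit total variation bounds, under a probit stopping rule and, if $\mu\neq0$, under the rule that stops when the interim sum is positive. In the remaining case, they determined the Kolmogorov distance to the normal law and the coverage of the usual intervals. Their proof first finds the joint density of the sample size and the sample sum. This takes a convolution, a product identity for Gaussian densities, and several changes of variables, carried out for each of the two rules.

That method was extended in \cite{BIM18} and \cite{BIM20} to general stopping rules and several interim analyses. These papers are the closest to the present one. In particular, the identity in our Lemma~\ref{lem:swap} is not new: see \cite[Lemma~17]{BIM18} and, for the form used here, \cite[equation~(33)]{BIM20}, from which \cite[Example~11]{BIM20} recovers the value $1/8$. There too, the identity is obtained from the joint density. In other directions, \cite{B16} gave a limiting bound for a two-sided rule through a version of Anscombe's theorem, and \cite{TF19} described the laws of estimators after a group sequential trial as mixtures of truncated laws.

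Our contribution is to obtain the identity in three lines, for all stopping rules at once, by swapping the interim and the final statistic. We have not found this argument in the literature on the problem, but its ingredients are classical. Swapping the members of an exchangeable pair is familiar from Stein's method (\cite{S86}), writing $\Phi$ as a probability is the standard way to integrate it against a normal density, and the cancellation of an odd perturbation on symmetric sets is well known for skew-normal laws (\cite{A85}). No result from the cited works is assumed in the proof.

Section~\ref{sec:framework} fixes the model and Section~\ref{sec:main} states the theorem. Section~\ref{sec:discussion} compares the proofs and adds some remarks. The proof itself is in Appendix~\ref{sec:proof}.

\section{Formal framework}\label{sec:framework}

Write $\phi$ and $\Phi$ for the density and the distribution function of $N(0,1)$. The outcomes $X_1,X_2,\ldots$ are independent $N(\mu,1)$ variables, with partial sums $K_n=X_1+\cdots+X_n$. For each $n$, the sample size $N_n\in\{n,2n\}$ obeys either the probabilistic rule
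\begin{equation}\label{eq:prob}
\mathbb{P}[N_n=n\mid X_1,\ldots,X_n]=\Phi\Big(\alpha+\frac{\beta}{n}K_n\Big),
\end{equation}
with $\alpha\in\mathbb{R}$ and $\beta\geq0$ fixed, or the deterministic rule
\begin{equation}\label{eq:det}
\mathbb{P}[N_n=n\mid X_1,\ldots,X_n]=1_{\{K_n>0\}}.
\end{equation}
The decision does not look ahead: the pair $(N_n,K_n)$ is independent of $(X_{n+1},X_{n+2},\ldots)$. This is the independence used in \cite{BM16}; see the end of Section~\ref{sec:discussion}.

The sample average and its standardized error are
$$\widehat{\mu}_{N_n}=\frac{K_{N_n}}{N_n},\qquad T_n=\sqrt{N_n}\,(\widehat{\mu}_{N_n}-\mu).$$
For $x\geq0$, the usual confidence interval has coverage probability
$$p_n(x)=\mathbb{P}\Big[\widehat{\mu}_{N_n}-\frac{x}{\sqrt{N_n}}\leq\mu\leq\widehat{\mu}_{N_n}+\frac{x}{\sqrt{N_n}}\Big]=\mathbb{P}\big[T_n\in[-x,x]\big].$$

\section{Statement of the main result}\label{sec:main}

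We measure the departure of a random variable $T$ from $N(0,1)$ by the Kolmogorov and total variation distances
$$K(\Phi,T)=\sup_{x\in\mathbb{R}}\big|\mathbb{P}[T\leq x]-\Phi(x)\big|,\qquad
d_{TV}(\Phi,T)=\sup_{A}\Big|\mathbb{P}[T\in A]-\int_A\phi\,\Big|,$$
where $A$ ranges over the Borel subsets of $\mathbb{R}$. The following is Theorem~1 of \cite{BM16}.

\begin{thm}\label{thm:main}
\textup{(a)} Under the probabilistic rule \eqref{eq:prob}, for all $n$ and $x\geq0$, both $d_{TV}(\Phi,T_n)$ and $|2\Phi(x)-1-p_n(x)|$ are at most
\begin{multline*}
C(\alpha,\beta,\mu,n)=\\
\int_{-\infty}^{\infty}\phi(u)\left|\Phi\Big(\alpha+\beta\mu+\frac{\beta u}{\sqrt n}\Big)-\Phi\bigg(\frac{\sqrt{2n}\,(\alpha+\beta\mu)+\beta u}{\sqrt{2n+\beta^2}}\bigg)\right|du.
\end{multline*}
This bound tends to $0$ as $n\to\infty$.

\textup{(b)} Under the deterministic rule \eqref{eq:det}, the same two quantities are at most
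$$C(\mu,n)=\int_{-\infty}^{\infty}\phi(u)\left|1_{\{u>-\sqrt n\mu\}}-\Phi\big(u+\sqrt{2n}\,\mu\big)\right|du.$$
If $\mu\neq0$, this bound tends to $0$ as $n\to\infty$.

\textup{(c)} Under the deterministic rule \eqref{eq:det} with $\mu=0$, for all $n$ and $x\geq0$,
$$K(\Phi,T_n)=1/8\qquad\text{and}\qquad p_n(x)=2\Phi(x)-1.$$
In this case, $(T_n)_n$ does not converge weakly to $N(0,1)$.
\end{thm}

\section{Discussion}\label{sec:discussion}

The difficulty in Theorem~\ref{thm:main} comes from the trials that continue, because there the decision is taken on one statistic and another one is reported. The earlier proofs handle this by convolving the stopped part of the law of $K_n$ with the law of the second-stage sum, refactoring the product of Gaussian densities, and standardizing the result. These steps are Lemmas~2 and~3 and much of the main proof in \cite{BM16}. They are also needed in \cite{BIM18}, and hence in \cite{BIM20}, even with only one interim analysis. The swap removes all of them: it makes the reported statistic the same in both branches, so that the branches can simply be added. What is left is one normal probability for each rule. Part (c) then follows from the parity and the sign of a single function. We do not treat the designs with several interim analyses that \cite{BIM18} and \cite{BIM20} also cover.

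The proof shows how sharp the bounds are. Taking $A=\mathbb{R}$ in \eqref{eq:key} below gives $\int\phi g=0$, so the positive and negative parts of $\phi g$ have equal mass, and $d_{TV}(\Phi,T_n)=\frac12\int\phi|g|$. Thus the total variation distance is exactly half the bound in (a) and (b), and it equals $1/8$ in (c).

We end with a remark on the model. In \cite{BM16}, independence from the later outcomes is stated for $N_n$, while the convolution step uses it for the pair $(N_n,K_n)$. Under \eqref{eq:det}, both hold automatically. Under \eqref{eq:prob}, the joint reading must be the intended one, since the theorem is false if only $N_n$ is required to be independent. Indeed, take $\alpha=\beta=0$, let $\xi$ and $\eta$ be as in \eqref{eq:xieta} below, and stop exactly when $\xi\eta>0$. This event has probability $1/2$ given $X_1,\ldots,X_n$, and also given $X_{n+1},X_{n+2},\ldots$. The bound in (a) is $0$, and yet
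$$\mathbb{E}[T_n^2]=\tfrac12\,\mathbb{E}[\xi^2]+\tfrac14\,\mathbb{E}\big[(|\xi|-|\eta|)^2\big]=1-1/\pi.$$

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

One lemma serves both stopping rules.

\begin{lem}\label{lem:swap}
Let $\xi,\eta$ be independent $N(0,1)$ variables, and $S$ an event with $\mathbb{P}[S\mid\xi,\eta]=\psi(\xi)$ for a Borel map $\psi:\mathbb{R}\to[0,1]$. Let $T$ equal $\xi$ on $S$ and $\zeta=(\xi+\eta)/\sqrt2$ off $S$. Then, for each Borel set $A$,
\begin{equation}\label{eq:key}
\mathbb{P}[T\in A]-\int_A\phi=\int_A\phi g,\qquad\text{where }\ g(u)=\psi(u)-\mathbb{E}\,\psi\Big(\frac{u+\eta}{\sqrt2}\Big).
\end{equation}
\end{lem}

\begin{proof}
The pair $(\xi,\zeta)$ is centered Gaussian with equal variances, so it has the same law as $(\zeta,\xi)$. Swapping $\xi$ and $\zeta$ in the second term below,
\begin{align*}
\mathbb{P}[T\in A]&=\mathbb{E}[1_A(\xi)\psi(\xi)]+\mathbb{E}[1_A(\zeta)(1-\psi(\xi))]\\
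&=\mathbb{E}[1_A(\xi)\psi(\xi)]+\mathbb{E}[1_A(\xi)(1-\psi(\zeta))]\\
&=\mathbb{P}[\xi\in A]+\mathbb{E}[1_A(\xi)(\psi(\xi)-\psi(\zeta))].
\end{align*}
Averaging first over $\eta$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $S=\{N_n=n\}$ and
\begin{equation}\label{eq:xieta}
\xi=\frac{K_n-n\mu}{\sqrt n},\qquad\eta=\frac{K_{2n}-K_n-n\mu}{\sqrt n}.
\end{equation}
Since $\eta$ is independent of $(N_n,\xi)$, Lemma~\ref{lem:swap} applies, with $T=T_n$ and with $\psi(\xi)$ the right-hand side of \eqref{eq:prob} or \eqref{eq:det}. By \eqref{eq:key}, the integral $\int\phi|g|$ bounds $d_{TV}(\Phi,T_n)$ and, taking $A=[-x,x]$, the coverage error. As $|g|\leq1$, dominated convergence shows that this bound tends to $0$ whenever $g\to0$ pointwise as $n\to\infty$. It remains to read off $g$.

(a) Here $\psi(u)=\Phi(a+\beta u/\sqrt n)$, with $a=\alpha+\beta\mu$. If $Z$ is $N(0,1)$ and independent of $\eta$, then $\sqrt{2n}\,Z-\beta\eta$ is $N(0,2n+\beta^2)$, so
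$$\mathbb{E}\,\psi\Big(\frac{u+\eta}{\sqrt2}\Big)=\mathbb{P}\Big[Z\leq a+\frac{\beta(u+\eta)}{\sqrt{2n}}\Big]=\Phi\bigg(\frac{\sqrt{2n}\,a+\beta u}{\sqrt{2n+\beta^2}}\bigg).$$
Hence $\int\phi|g|=C(\alpha,\beta,\mu,n)$, and both terms of $g(u)$ tend to $\Phi(a)$.

(b) Here $\psi(u)=1_{\{u>-\sqrt n\mu\}}$, so
$$\mathbb{E}\,\psi\Big(\frac{u+\eta}{\sqrt2}\Big)=\mathbb{P}\big[-\eta<u+\sqrt{2n}\,\mu\big]=\Phi\big(u+\sqrt{2n}\,\mu\big).$$
Hence $\int\phi|g|=C(\mu,n)$, and, if $\mu\neq0$, both terms of $g(u)$ tend to $1_{\{\mu>0\}}$.

(c) For $\mu=0$, part (b) gives $g(u)=\operatorname{sgn}(u)\,\Phi(-|u|)$ for $u\neq0$. This function is odd, so \eqref{eq:key} with $A=[-x,x]$ yields $p_n(x)=2\Phi(x)-1$. It also has the sign of $u$, so the difference $\mathbb{P}[T_n\leq x]-\Phi(x)=\int_{-\infty}^x\phi g$, which vanishes at $\pm\infty$, decreases up to $x=0$ and increases afterwards. Therefore
$$K(\Phi,T_n)=\Phi(0)-\mathbb{P}[T_n\leq0]=\int_{-\infty}^0\phi\,\Phi=\tfrac12\Phi(0)^2=\tfrac18.$$
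This holds for every $n$, which rules out weak convergence to $N(0,1)$.
\end{proof}

\end{document}
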